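\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Shortest solutions to the $(n^2-1)$-puzzle with few misplaced squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(n^2-1)$-puzzle, labeled unit squares slide around an $n\times n$ board
with a single hole. Demaine and Rudoy gave a proof that minimizing the number of
moves is NP-hard by reduction from the rectilinear Steiner tree problem. That
problem is easy when there are few points, so we ask whether the puzzle is easy
when few squares are out of place. For instances with fewer than $p$ misplaced
squares, we find a shortest solution in time $2^{O(p^4\log^c n)}$, where $c$ is
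an absolute constant. This is quasipolynomial when $p$ is polylogarithmic in $n$.
For each fixed $\varepsilon>0$, we also find a solution within a factor
$1+\varepsilon$ of the shortest in time $2^{O(p\log p)}n^{O(1)}$. The exact
algorithm rests on a bound on the number of moves that a shortest solution makes
in any small region, which we prove by folding the board.
\end{abstract}

\section{Introduction}

The 15 puzzle is played with fifteen numbered squares in a $4\times4$ frame. A
move slides a square into the one empty cell, called the hole, and the aim is to
reach a prescribed arrangement. The same game on an $n\times n$ board is the
$(n^2-1)$-puzzle. A parity test tells whether one configuration can be turned
into another, but Ratner and Warmuth \cite{ratner} proved that minimizing the
number of moves is NP-hard.

Demaine and Rudoy \cite{dr} found a much shorter proof, by reduction from the
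rectilinear Steiner tree problem. Given a point set $P$, they take a large solved
board and cycle three squares near each point but one. Nearly every square of
their instance is therefore already where it belongs. The Steiner tree problem
can be solved in time $3^{|P|}$ times a polynomial, however far apart the points
are \cite{dw,hanan}. Does the puzzle also become easy when few squares are
misplaced, or can a few misplaced squares on a large board be hard on their own?

To state the question, let $s$ and $t$ be the start and end configurations. A
square is \emph{misplaced} if it occupies different cells in $s$ and $t$. The
\emph{terminals} are the cells that in $s$ contain the hole or a misplaced square.

\begin{problem}
The \emph{$p$-terminal puzzle problem} asks, for given configurations $s$ and $t$
of the $n\times n$ board with $p$ terminals (that is, with $p-1$ misplaced
squares), for a shortest sequence of moves from $s$ to $t$, if there is one.
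\end{problem}

The misplaced squares may be arbitrarily far from their destinations. If the
other squares were interchangeable, we could search through all $n^{2p}$ or fewer
states. But a square that crosses the board disturbs $\Omega(n)$ others, and each
of them must be returned to its own cell. Exhaustive search takes time
exponential in $n$ even for constant $p$. Nor does a short description make a
problem on a board easy: there is a fixed set of tiling rules for which tiling
the $n\times n$ board is NEXP-complete when the only input is $n$ in
binary~\cite{gi}. We show that the size of the board plays a much smaller role in
the puzzle. In the following statements $c$ is a sufficiently large absolute
constant, and the instance is assumed to be solvable.

\begin{theorem}\label{thm:exact}
The $p$-terminal puzzle problem can be solved in time $2^{O(p^4\log^c n)}$. If
the instance is given by listing $n$, the terminals, and the destinations of
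their contents in binary, then the minimum number of moves can be computed in
space polynomial in $p$ and $\log n$.
\end{theorem}

\begin{theorem}\label{thm:approx}
For $0<\varepsilon\le 1/2$, a solution with at most $1+\varepsilon$ times the
minimum number of moves can be found in time
$(p/\varepsilon)^{O(p/\varepsilon^c)}\,n^{O(1)}$, where the exponent of $n$
depends on neither $p$ nor $\varepsilon$.
\end{theorem}

Theorem~\ref{thm:exact} comes from a property of all shortest solutions.

\begin{theorem}\label{thm:window}
Every shortest solution of a $p$-terminal instance makes
$O((pr+p^4)\log^c n)$ moves inside each $r\times r$ subboard.
\end{theorem}

We know of no earlier study of the puzzle with this parameter. For unrestricted
instances, there are polynomial-time algorithms with a constant approximation
ratio \cite{ratner} and with additive error $O(n^{2.75})$ \cite{zhong}. Our
instances need only $O(pn)$ moves, so the latter guarantee says little for
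small $p$. The closest parameterized result is that of Eiben, Ganian, and Kanj
\cite{egk}, who show that minimizing the total distance traveled by robots on a
grid is fixed-parameter tractable in the number of robots. In the puzzle, that
number is $n^2-1$.

Our algorithms follow the outline of Arora's approximation scheme for geometric
tours and trees \cite{arora}, from which we take the ideas of recursive
dissection, patching, and rounding crossing points. Bounding the density of a
minimizer by comparing it with a deformed copy of itself is a standard idea in
the theory of minimal surfaces (see for example \cite{almgren}). Here the
deformation has to preserve the adjacency of cells almost everywhere, which is
why we use a fold.

\section{Route $\to$ puzzle solution}\label{sec:routes}

We assume that $n\ge4$, and we measure distances in the $L_1$ metric. All
constants hidden by $O(\cdot)$ are absolute. Let $h$ be the cell of the hole in
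$s$, and let $\pi$ be the permutation sending each cell to the cell in which its
content must end. Every cell moved by $\pi$ is a terminal.

Color the cells like a checkerboard. Call a rearrangement \emph{legal} if it is
even and preserves the color of the hole's position, or is odd and changes that
color. Every sequence of moves performs a legal rearrangement. Wilson's theorem
\cite{wilson} gives the converse: on any 2-connected bipartite graph other than a
cycle, every legal rearrangement can be performed by sliding along edges. So we
assume that $\pi$ is legal, which can be checked from the list of terminals, and
we write $\OPT$ for the minimum number of moves.

We first show that the hole can jump, at a cost proportional to the distance.

\begin{lemma}\label{lem:jump}
There is a constant $A\ge1$ such that the hole can be exchanged with any square
at odd distance $d$ in at most $Ad$ moves, with every other square ending where
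it began.
\end{lemma}

\begin{proof}
Write the contents of a shortest path from the hole to the square $x$ as
$\circ,a_1,\dots,a_{d-1},x$. After $d-1$ moves they read
$a_1,\dots,a_{d-1},\circ,x$. The rearrangement
$(a,b,\circ,x)\mapsto(\circ,x,a,b)$ of four consecutive cells is legal and lies
in a $4\times4$ subboard, so it takes $O(1)$ moves. Applying it $(d-1)/2$ times
gives $\circ,x,a_1,\dots,a_{d-1}$, and $d$ more moves give
$x,a_1,\dots,a_{d-1},\circ$.
\end{proof}

It will be convenient to add extra positions that are not on the board, each
with a color and a square of its own. Cells and extra positions are both called
\emph{sites}. A \emph{route} is a nonempty sequence of sites of alternating
colors. The hole follows a route by exchanging places, in each \emph{step}, with
the square on the next site. A route \emph{solves} the instance if it starts at
$h$, performs $\pi$ on the cells, and returns the square of each extra site. Such
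a route visits every terminal.

A step between cells at distance $d$ has \emph{cost} $1$ if $d=1$, and cost $Ad$
otherwise. By Lemma~\ref{lem:jump}, a solving route that uses only cells can be
converted into a solution whose length is at most the cost of the route. In
particular, that cost is at least $\OPT$.

We can also \emph{relocate} a solving route, by applying to it any injective,
color-preserving map from its sites to the cells that fixes every terminal. This
conjugates the permutation performed by the route. Since only terminals are
moved by that permutation, the new route still solves the instance.

\begin{lemma}\label{lem:sort}
Let $Z$ be a set of sites that contains the hole and has at least three sites of
each color. Any legal rearrangement of $Z$ affecting $j$ sites is performed by a
route in $Z$ with $O(j)$ steps.
\end{lemma}

\begin{proof}
Bring the hole to its destination in at most two steps. What remains is an even
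permutation of at most $j+1$ squares, which is a product of $O(j)$ cycles of
length three. For each such cycle, choose at most seven sites of $Z$ that include
its three squares, the hole, and at least three sites of each color. By Wilson's
theorem for the complete bipartite graph on these sites, the cycle takes $O(1)$
steps.
\end{proof}

Taking $Z$ to be the whole board shows that $\OPT=O(pn)$. We also need a local
version of this bound. A \emph{run} of a route in a set $Z$ is a maximal
consecutive subsequence of sites in $Z$.

\begin{lemma}[Patching]\label{lem:patch}
Let $Z$ be a set of sites with at least three of each color, and suppose that a
solving route has $q$ runs in $Z$. These runs can be replaced by routes in $Z$,
with the same first and last sites and with $O(q+p)$ steps in total, so that the
result still solves the instance.
\end{lemma}

\begin{proof}
Assume $q\ge1$. Let run $i$ go from $a_i$ to $b_i$, and for $i\ge2$ let $x_i$ be
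the square that leaves $Z$ as the hole enters $a_i$. We replace the runs in
order. We maintain that at the start of each run the old and new configurations
agree outside $Z$, and hence have the same set of squares in $Z$.

For $i<q$, it suffices that the new run ends at $b_i$ and that $x_{i+1}$ is on
$a_{i+1}$ when the hole returns. If $a_{i+1}=b_i$, then $x_{i+1}$ is the square
that enters $Z$ as the hole leaves, so we only bring the hole to $b_i$.
Otherwise $x_{i+1}$ is already in $Z$. We put the hole on $b_i$ and $x_{i+1}$ on
$a_{i+1}$, exchanging two other squares if that is needed for legality. This takes
$O(1)$ steps by Lemma~\ref{lem:sort}.

In the last run, we go to the configuration that the old route has at the end of
its last run. This rearrangement is legal because both configurations are reached
by routes from the initial one. Within $Z$, our current configuration differs from
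the initial one only on the $O(q)$ sites visited so far. The desired one differs
from the final one only at $b_q$, and so differs from the initial one on at most
$p+1$ sites. By Lemma~\ref{lem:sort}, $O(q+p)$ steps suffice.
\end{proof}

\section{Few moves in a large window $\to$ few moves in a small window}

For the rest of the paper, fix a shortest solution $S$, viewed as a route. For a
set $X$ of cells, let $m(X)$ be the number of moves of $S$ \emph{inside} $X$,
meaning that both of their cells are in $X$. In this section we also fix a cell
$z=(z_1,z_2)$. For real $r\ge0$, the \emph{window} $N(r)$ is the set of cells
$(x,y)$ with $|x-z_1|\le r$ and $|y-z_2|\le r$.

When $r$ is halved, the density $m(N(r))/r$ can at most double. Over $\log n$
halvings, this gives no useful bound. We show that the density grows by only a
constant factor even when the radius drops from $R$ to roughly $R^{13/14}$.

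\begin{lemma}\label{lem:fold}
There is a constant $C\ge2$ with the following property. If $Q\ge p$, $L\ge1$,
$Q^3L^{14}\le R\le n$, and $m(N(R))\le QR$, then $m(N(R/L))\le CQR/L$.
\end{lemma}

The idea is to pleat the large window like an accordion, horizontally and
vertically, until the small window is tiny. Folding keeps adjacent cells
adjacent, so most moves of $S$ survive at no extra cost. Inside the small window
we discard the moves of $S$ and patch, which has now become cheap. The layers of
the fold lie on top of each other, and we separate the visited cells of different
layers by small random translations.

\begin{proof}
The claim is trivial if $L\le C$, so we may assume that $L$ exceeds a large
constant. Put
\[
r=R/L,\qquad w=\lceil R/L^2\rceil,\qquad \delta=\lceil R/L^3\rceil .
\]
Then $\delta\le w\le r/100$, and $\sqrt{QR}\le R/L^7\le\delta/L^4$.

A move crosses the boundary of at most one window of integer radius. By
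averaging, we can choose a window $U$ with integer radius in $[R/2,R-1]$ whose
boundary is crossed by $O(Q)$ moves, and a window $Z$ with integer radius in
$[r,2r]$ whose boundary is crossed by $O(QL)$ moves. It suffices to prove that
$m(Z)=O(Qr)$.

\paragraph{The fold.}
Let the columns of $U$ be $a,\dots,b$. Because $R\le n$, they extend at least
$2r$ to one side of $z_1$. Choose a residue class modulo $w$ such that at most
$QR/w$ moves inside $U$ pass between columns $x$ and $x+1$ with $x$ in that
class. Take consecutive members $x_0<x_1<\dots<x_{2e}$ of the class with
\[
[z_1-2r,z_1+2r]\subseteq[x_0,x_{2e}]\subseteq[z_1-3r,z_1+3r].
\]
Let $f\colon\mathbb Z\to\mathbb Z$ have slope $-1$ on
$[x_0,x_1],[x_2,x_3],\dots,[x_{2e-2},x_{2e-1}]$ and slope $+1$ elsewhere, with
$f(a)=a+2\lceil r/4\rceil$. Then $f(x)\equiv x\pmod 2$ and $|f(x)-x|\le7r$ for all
$x$, and $f$ varies by at most $w$ on $[x_0,x_{2e}]$.

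Let $g$ be the nondecreasing function that equals $f(x_0)$ on $[x_0,x_{2e}]$ and
equals $f$ elsewhere. We have $g-w\le f\le g$ and $g(b)-g(a)\le b-a-2r$. Hence,
for $a\le x\le b$,
\[
a+r/4\;\le\; f(a)-w\;\le\; f(x)\;\le\; f(a)+w+(b-a-2r)\;\le\; b-r/4 .
\]

Treat the rows in the same way, and let $F\colon U\to U$ apply the two maps to
the two coordinates. Cut $U$ between columns $x_i$ and $x_i+1$ for each $i$, and
likewise between rows, and call the resulting rectangles \emph{panels}. At most
$2QR/w=O(QL^2)$ moves join different panels. The map $F$ preserves colors, does
not increase distances, and preserves distances within each panel. It moves each
cell by $O(r)$, its image stays at least $r/4$ from the sides of $U$, and $F(Z)$
has diameter at most $2w$.

\paragraph{The new route.}
We are not allowed to relocate terminals, so we first arrange that they are rarely
visited. For each terminal $v\in U$ in turn, add an extra site $v'$ of the same
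color and an extra site $v''$ of the opposite color. Replace every occurrence of
$v$ in the route by $v'$. Then insert $v,v''$ before the first occurrence and
$v'',v$ after the last. The first insertion parks the squares of $v''$ and $v'$
on $v$ and $v''$, and the second returns them. In between, $v'$ plays the part
of $v$. So the route still solves the instance. At most $8p$ steps involve one of
these sites $v$ or $v''$; call those steps \emph{special}.

The \emph{stand-in} of a cell $u\in U$ is $u'$ if $u$ is a terminal, and $u$
itself otherwise. Let $Z^*$ be the set of stand-ins of the cells of $Z$. Each run
in $Z^*$ is entered by a special step or by a move of $S$ across the boundary of
$Z$, so there are $O(QL)$ runs. Apply Lemma~\ref{lem:patch} to $Z^*$, and call the
result $S'$. It has $O(QL)$ steps within $Z^*$. Its other steps, apart from the
special ones, correspond to distinct moves of $S$ that are not inside $Z$.

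\paragraph{Relocation.}
We now relocate $S'$ to the board. Terminals and cells outside $U$ stay where
they are. It remains to place the sites $v''$ and the stand-ins visited by $S'$.
Call these sites \emph{movable}; there are $O(QR)$ of them, and each belongs to a
cell of $U$.

For each panel $H$, independently choose a uniformly random vector
$\tau_H\in\{0,2,\dots,2\delta-2\}^2$. The \emph{target} of a movable site
belonging to $u\in H$ is $F(u)+\tau_H$. A movable stand-in is \emph{lucky} if its
target is neither a terminal nor the target of another movable stand-in. Put each
lucky site on its target, which has the correct color. Place the other movable
sites one at a time, each on an unused nonterminal cell of the correct color
within distance $\rho$ of its target. Since only $O(QR)$ cells of $U$ are ever
unavailable, some $\rho=O(\sqrt{QR})$ suffices. For large $L$ we have
$\rho\le\delta$, so all cells within distance $\rho$ of a target lie in $U$. Thus
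the relocation is injective, and a movable site belonging to $u$ lands within
$O(\delta)$ of $F(u)$.

Stand-ins from the same panel have different targets. Once the vectors of all
other panels are fixed, the target of a stand-in is uniform among $\delta^2$
cells, of which $O(QR)$ make it unlucky. So it is unlucky with probability
$O(QR/\delta^2)$.

\paragraph{The cost.}
Assign each step of the relocated route to the first of the following cases that
applies.
\begin{enumerate}
\item The step is special or crosses the boundary of $U$. There are $O(Q)$ such
steps, each of cost $O(r)$.
\item The step is within $Z^*$. There are $O(QL)$ such steps, each of cost $O(w)$.
\item The step joins stand-ins from different panels. There are $O(QL^2)$ such
steps, each of cost $O(\delta)$.
\item The step joins stand-ins from one panel, not both lucky. Their targets are
adjacent, so the cost is $O(\rho)$. The expected number of such steps is
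$O((QR)^2/\delta^2)$.
\item The step joins two lucky stand-ins from one panel, or two cells outside
$U$. There are at most $\OPT-m(Z)$ such steps, each of cost exactly $1$.
\end{enumerate}
Each of the first three cases contributes $O(Qr)$. Up to a constant factor, the
expected contribution of the fourth is at most
\[
\frac{(QR)^{5/2}}{\delta^2}\;\le\; Q^{5/2}R^{1/2}L^6
\;=\;Qr\sqrt{Q^3L^{14}/R}\;\le\; Qr .
\]
So some choice of the vectors gives a solving route on the board of cost at most
$\OPT-m(Z)+O(Qr)$. This cost is at least $\OPT$, and therefore $m(Z)=O(Qr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Choose $Q_0=O(p)$ with $Q_0\ge p$ and $\OPT\le Q_0n$. Let
$J=\lceil14\ln\log_2n\rceil$ and $D=C^JQ_0$, so that $D=O(p\log^{14\ln C}n)$. An
$r\times r$ subboard lies in the window of radius $r$ around any of its cells, so
it suffices to prove that
\[
m(N(r))\le Dr+2D^4 .
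\]
This is clear if $r\ge n$ or $n\le D^3$. Otherwise define
\[
R_j=D^3\,(n/D^3)^{(13/14)^j}\qquad(0\le j\le J).
\]
Then $R_0=n$, $R_J\le2D^3$, and $D^3(R_j/R_{j+1})^{14}=R_j$. Suppose that $j<J$
and $m(N(R_j))\le C^jQ_0R_j$, as is true for $j=0$. For $R_{j+1}\le r\le R_j$,
Lemma~\ref{lem:fold} applies with $Q=C^jQ_0\le D$, $R=R_j$, and $L=R_j/r$, and it
gives $m(N(r))\le C^{j+1}Q_0r$. By induction, $m(N(r))\le Dr$ for all $r\ge R_J$.
For smaller $r$, we have $m(N(r))\le DR_J\le2D^4$.
\end{proof}

\section{Exact algorithm}\label{sec:exact}

Theorem~\ref{thm:window} lets us take the board apart along lines that $S$
rarely crosses. The algorithm tries every possibility for what happens on those
lines.

\paragraph{Dissection.}
For a rectangle $X$ of cells, let $\ell(X)$ be the length of its longer side
(the horizontal side in case of a tie). If $\ell(X)\ge2$, a \emph{cut} divides
$X$ into two rectangles by splitting that side into parts of length at least
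$\ell(X)/3$. The cuts of $X$ are parallel, and their number is
$\ell(X)-2\lceil\ell(X)/3\rceil+1\ge\ell(X)/4$. Each part has at most two thirds
of the area, so repeated cutting reaches single cells after $O(\log n)$ levels.

The \emph{dissection} of $S$ is the tree of rectangles obtained from the board by
always choosing a cut that is crossed by the fewest moves inside the current
rectangle $X$. Let $\kappa(X)$ be this number of moves, with $\kappa(X)=0$ for a
single cell. By averaging,
\begin{equation}\label{eq:cut}
\kappa(X)\,\ell(X)\le4\,m(X).
\end{equation}
Each side of $X$ lies on the edge of the board or on the cut of one ancestor.
Hence if $\kappa\le K$ for all proper ancestors of $X$, then $S$ has at most
$4K+1$ runs in $X$.

\paragraph{Fragments.}
A \emph{fragment} on $X$ is a possibly empty list of routes on the cells of $X$.
To \emph{play} it, begin with a different square on every cell of $X$. For each
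route $i$ in turn, remove the square on its first cell and call that square
\emph{output $i$}, let the hole follow the route, and then fill the hole with a
new square called \emph{input $i$}.

The fragment is \emph{tidy} if for each nonterminal cell $v\in X$, either $v$
ends with the square it began with, or that square is some output $i$ and $v$
ends with some input $j$. In the second case, we call the pair $(i,j)$ a
\emph{loan}. The \emph{signature} of a tidy fragment records
\begin{enumerate}
\item[(i)] the first and last cell of each route;
\item[(ii)] the set of loans; and
\item[(iii)] for each square that begins on a terminal, and each input not in a
loan, the output that it becomes or the terminal on which it ends.
\end{enumerate}

If $W$ is a solving route on the board, then its runs in $X$ form a fragment
$W|_X$. Playing this fragment reproduces what $W$ does in $X$, provided we imagine
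that a dummy square is removed from $h$ at the start and that the hole is filled
at the end. The fragment is tidy, because the square of a nonterminal cell ends
on that cell and either never leaves $X$ or leaves as an output and returns as an
input. On the whole board, all solving routes have the same signature $\sigma^*$.
Conversely, a tidy fragment consisting of one route that agrees with $\sigma^*$
in (ii) and (iii) solves the instance.

Suppose that a cut divides $X$ into $X_1$ and $X_2$. We \emph{glue} a tidy fragment
on $X_1$ to a tidy fragment on $X_2$ by interleaving the two lists, keeping the
order within each, and then joining some pairs of consecutive routes by a step.
Each such \emph{joint} must connect cells of opposite colors on opposite sides of
the cut. The interleaving and the choice of joints form the \emph{pattern}. For
example, $W|_X$ is a gluing of $W|_{X_1}$ and $W|_{X_2}$.

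Playing the glued fragment is the same as playing the two parts, except that at
each joint the input of the earlier route is the output of the later one. A
nonterminal cell that makes no loan in its part keeps its square. If we name the
other nonterminal cells by their loans, we can trace every remaining square
through the joints using only (ii) and (iii). Therefore the pattern and items
(ii) and (iii) of the two signatures determine whether the gluing is tidy and, if
so, its own items (ii) and (iii). This computation takes time polynomial in the
size of the signatures.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Theorem~\ref{thm:window} and \eqref{eq:cut}, there is a bound
$q=O(p^4\log^{O(1)}n)$, with $q\ge p$, on the number of runs of $S$ in every
rectangle of its dissection. We consider only signatures with at most $q$ routes.
Each is described by $O(q\log n)$ bits.

Define $T(X,\sigma)$ recursively. On a single cell there is just one fragment with
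a given number of routes. We set $T(X,\sigma)=0$ if one of these is tidy with
signature $\sigma$, and $T(X,\sigma)=\infty$ otherwise. For larger $X$, let
$T(X,\sigma)$ be the minimum of
\[
T(X_1,\sigma_1)+T(X_2,\sigma_2)+\text{(number of joints)}
\]
over all cuts of $X$, all $\sigma_1$ and $\sigma_2$ with finite values, and all
patterns that produce $\sigma$ and whose joints connect adjacent cells. The
minimum of the empty set is $\infty$.

By induction, each finite value $T(X,\sigma)$ is the number of steps of a fragment
with signature $\sigma$ in which every step joins adjacent cells. So the value for
the whole board and $\sigma^*$ is at least $\OPT$. By induction up the dissection
of $S$, the value for $X$ and the signature of $S|_X$ is at most $m(X)$. So the
value for the whole board is exactly $\OPT$, and retracing the minimizing choices
gives a shortest solution.

Each call tries $2^{O(q\log n)}$ possibilities, and the recursion has depth
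$O(\log n)$, so the running time is $2^{O(q\log^2n)}$. To compute the value, a
call stores only a rectangle, its current choice, and a few numbers, and it
consults only the list of terminals. The space used is therefore polynomial in
$p$ and $\log n$.
\end{proof}

\section{Approximation scheme}

For an approximate solution, we can afford to patch the rectangles in which $S$
is crowded. This removes the dependence on $n$ from the number of crossings. Call
a rectangle $X$ of the dissection \emph{$K$-critical} if $\kappa(X)>K$ while
$\kappa\le K$ for all of its proper ancestors. The $K$-critical rectangles are
pairwise disjoint. Let $M(K)$ be the total number of moves inside them. The next
proof is a discrete version of the self-improvement argument familiar from
Gehring's lemma \cite{gehring}.

\begin{lemma}\label{lem:decay}
For $0<\varepsilon\le1/2$, there is a $K\ge p$, depending only on $p$ and
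$\varepsilon$, such that $K\le p/\varepsilon^{O(1)}$ and
$M(K)\le\varepsilon\,\OPT$.
\end{lemma}

\begin{proof}
Let $K\ge p$, and let $X$ be $K$-critical. The at most $4K+1$ runs of $S$ in $X$
can be replaced by routes with $O(K)$ steps in total. If $X$ has at least six
cells, this is Lemma~\ref{lem:patch}. Otherwise each run already has $O(1)$
steps, because $S$ never repeats a configuration. Each new step costs
$O(\ell(X))$, and $S$ is shortest, so
\[
m(X)\le BK\ell(X)
\]
for an absolute integer constant $B$.

Every $32BK$-critical rectangle $Y$ is contained in a $K$-critical rectangle. By
\eqref{eq:cut}, those contained in $X$ satisfy
\[
\sum_Y\ell(Y)\le\frac{4\,m(X)}{32BK}\le\frac{\ell(X)}8 .
\]
Fewer than $\ell(Y)$ cuts of $X$ pass through the interior of $Y$, so at least
$\ell(X)/8$ cuts of $X$ pass through no $Y$. Each of these cuts is crossed by more
than $K$ moves inside $X$. This gives at least $K\ell(X)/8\ge m(X)/(8B)$ moves
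that are inside $X$ but inside no $Y$. Summing over $X$, we obtain
\[
M(32BK)\le\Bigl(1-\frac1{8B}\Bigr)M(K).
\]
Since $M(p)\le\OPT$, we can take $K=p\,(32B)^{\lceil8B\ln(1/\varepsilon)\rceil}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $K$ from Lemma~\ref{lem:decay}. Patch the $K$-critical rectangles one after
another as in that proof, and call the resulting route $S^*$. Truncate the
dissection at these rectangles. For every remaining rectangle $X$, the fragment
$S^*|_X$ has at most $4K+1$ routes. If $X$ is a leaf, then these routes contain at
most $K_1=O(K)$ cells in total, counted with repetition.

Let $\eta=\varepsilon/\log_2n$. For a rectangle $X$, take the largest power of two
not exceeding $\max(1,\eta\ell(X))$, and divide the plane into square
\emph{blocks} of that side length, aligned with a fixed corner of the board. Then
$X$ meets $O(\eta^{-2})$ blocks, and the blocks used for a subrectangle refine
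those used for $X$. The \emph{coarse signature} of a tidy fragment on $X$ is its
signature with each cell in (i) replaced by its block and its color. In each
block, \emph{reserve} $K_1$ nonterminal cells of $X$ of each color, or all of them
if there are fewer. Also reserve the terminals in $X$.

The algorithm processes all rectangles in order of increasing area. For each
rectangle $X$ and each coarse signature with at most $4K+1$ routes, it stores a
cheapest tidy fragment with that coarse signature, if there is one, among
\begin{enumerate}
\item[(a)] the fragments on reserved cells that contain at most $K_1$ cells,
counted with repetition; and
\item[(b)] the gluings of two stored fragments along a cut of $X$.
\end{enumerate}
We claim that for each $X$ in the truncated dissection, a fragment with the coarse
signature of $S^*|_X$ is stored. We bound its cost $G(X)$ along the way.

If $X$ is a leaf, some permutation of $X$ that fixes the terminals and preserves
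blocks and colors moves $S^*|_X$ onto reserved cells. This gives a candidate of
type (a) with the same coarse signature. So $G(X)=0$ if $X$ is a single cell. If
$X$ is $K$-critical, then $G(X)=O(K\ell(X))$, which is $O(m(X))$ by
\eqref{eq:cut}.

If $X$ has children $X_1$ and $X_2$, glue their stored fragments with the pattern
that forms $S^*|_X$. The colors at the joints are correct, and by
Section~\ref{sec:exact} the result is tidy with the coarse signature of $S^*|_X$.
Each of the $\kappa(X)$ joints has its ends in the same blocks of $X_1$ and $X_2$
as a move of $S$. It costs $1$ if these blocks are single cells, and
$O(\eta\ell(X))$ otherwise. By \eqref{eq:cut},
\[
G(X)\le G(X_1)+G(X_2)+\kappa(X)+O(\eta\,m(X)).
\]
This proves the claim. The numbers $\kappa(X)$ count disjoint sets of moves, and
the numbers $m(X)$ sum to at most $\OPT$ on each of the $O(\log n)$ levels. So the
route stored for the whole board and the coarse version of $\sigma^*$ has cost at
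most
\[
\OPT+O(M(K))+O(\eta\log n)\,\OPT=(1+O(\varepsilon))\,\OPT .
\]
It solves the instance, and Lemma~\ref{lem:jump} converts it into moves. Dividing
$\varepsilon$ by a constant gives the stated ratio.

There are $O(n^4)$ rectangles, each with $O(n)$ cuts. The numbers of coarse
signatures, patterns, and candidates of type (a) for a rectangle are all
$(K/\eta)^{O(K)}$, and a stored fragment has $O(Kn^2)$ steps. Since
$(\ln n)^a\le a!\,n$ for every positive integer $a$, the running time is
\[
\Bigl(\frac{K\log n}{\varepsilon}\Bigr)^{O(K)}n^{O(1)}
\;\le\;(K/\varepsilon)^{O(K)}\,n^{O(1)}
\;\le\;(p/\varepsilon)^{O(p/\varepsilon^c)}\,n^{O(1)}.\qedhere
\]
\end{proof}

\section{Conclusion}

The $(n^2-1)$-puzzle shares much of the tractability of the Steiner tree problem
on few points. With polylogarithmically many misplaced squares, shortest solutions
can be found in quasipolynomial time. For each fixed $\varepsilon$, approximating
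them within a factor $1+\varepsilon$ is fixed-parameter tractable in the number of
misplaced squares.

We have not shown that the exact problem is solvable in polynomial time for each
fixed $p$. The obstacle is the constant $C$, which is lost in each of the
$O(\log\log n)$ applications of Lemma~\ref{lem:fold}. If the bound in
Theorem~\ref{thm:window} could be improved to $r$ times a function of $p$, then
tabulating the recursion of Section~\ref{sec:exact} would give such an algorithm.
It also remains open whether the exact problem is fixed-parameter tractable in
$p$, and whether its decision version with binary coordinates, which
Theorem~\ref{thm:exact} places in PSPACE, is in NP.

\end{document}
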